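# Bounded Regret for Disposable Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the disposable linear bandit of Korkut and Li, in which $T$ out of $K$ arms in $\mathbb R^d$ are selected sequentially and none may be selected twice. They proposed that regret is governed by the spread of rewards among the optimal arms, and gave bounds in which this spread changes the coefficient of $\sqrt T$. We show that spread can remove the growth in $T$ altogether. Suppose that $K\ge 2T$ arms are drawn from an unknown log-concave distribution, and let $w$ be the difference between the average and the lowest mean reward in its top $T/K$ fraction. We give a polynomial-time policy whose regret is $O(d/w)$, up to a factor $(\log\log(8K/T))^2$, at every horizon. The policy does not know $w$, and no gap between optimal and suboptimal arms is needed. For $d\ge3$ and long horizons, a lower bound of order $d/w$ holds near every user and for every such distribution with bounded support.

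## Introduction

Consider a service that holds $K$ items with features $a_1,\dots,a_K\in\mathbb R^d$ and must recommend $T$ of them, one at a time, to a new user. Item $a$ earns a noisy reward with mean $\langle a,\theta^*\rangle$, where $\theta^*$ is unknown, and no item can be recommended again. Regret is measured against the best $T$ items. This is the *disposable linear bandit* of (Korkut and Li 2021).

The thesis of that work is that disposability can lower regret, by an amount that depends on how spread out the optimal rewards are. Its upper bound is $\tilde O(\sqrt{\bar\gamma}\,d\sqrt T)$, for a computationally intractable policy. The factor $\bar\gamma$ is at least the ratio of the $T$-th best mean reward to the best. So if the optimal means range from $1/2$ to $1$, spread improves the classical bound by at most a constant.

There is reason to expect much more. The optimal arms may be selected in any order. A policy can learn for free on arms that are comfortably optimal, and leave all close calls to the end. The difficulty is to find such arms cheaply, and to recognize them without paying $\log T$ for confidence.

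**This Paper:** We determine the effect of spread for arms drawn from a log-concave distribution. Write $w$ for the spread described in the abstract. Our contributions are the following:

1. We prove a local lower bound of $\Omega(d/w)$. It applies to every distribution with bounded support in our class, in dimension $d\ge 3$.
2. We give a polynomial-time policy with regret $O\big((d/w)(\log\log(8K/T))^2\big)$ for all $K\ge2T$. The constant is universal, with no dependence on condition numbers, smoothness or curvature. Thus, when $T$ is a fixed fraction of $K$, regret stays *bounded* as $T\to\infty$.
3. We show that the same policy has regret $O\big((d/w)\log^2(4/w)\big)$. In this bound $K$ and $T$ enter only through $w$.

**Previous Work:** The at-most-once constraint also appears in (Vanchinathan et al. 2015), with square-root regret for kernel models. The closest result is that of (Gaucher 2020), who obtains $\tilde\Theta(T^{1/3})$ for one-dimensional nonparametric rewards when $T$ is proportional to $K$. We borrow her accounting of regret around a reward threshold.

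In contextual linear bandits the learner cannot reorder its decisions. There, $\log T$ regret is necessary under a margin condition (Goldenshluger and Zeevi 2013), while bounded regret is possible with positive gaps and spanning optimal arms (Hao, Lattimore, and Szepesvári 2020). In our setting the gap at the threshold vanishes as $T$ grows.

Taking easy cases first is the principle of self-directed learning. For noiseless classification of $n$ random points on a sphere, it yields $O(d\log\log n)$ mistakes (Diakonikolas et al. 2023). Localization under log-concavity is familiar from active learning (Balcan and Long 2013). Switching between greedy play and exploration by a test appears in (Bastani, Bayati, and Khosravi 2021).

Our exploration routine adapts four known tools to disposable arms: exponential weights with design-based exploration (Bubeck, Cesa-Bianchi, and Kakade 2012), capped weights (Warmuth and Kuzmin 2008), the learning rate of (Ito, Tsuchiya, and Honda 2024), and self-bounding analysis (Zimmert and Seldin 2021).

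## Model: Disposable Linear Bandits with Random Arms

Let $d\ge2$ and $p=T/K\le1/2$. A policy knows $T$, sees $A=\{a_1,\dots,a_K\}$, and selects $T$ distinct arms in sequence. Selecting $a_i$ reveals the reward $\langle a_i,\theta^*\rangle+\eta_i$. The pairs $(a_i,\eta_i)$ are i.i.d., and $a_i$ has an unknown law $\nu$. We assume:

1. Log-concave projections: for linearly independent $u,v$, the pair $(\langle a,u\rangle,\langle a,v\rangle)$ has a log-concave density under $\nu$.
2. Bounded means: $\theta^*\ne0$, and $|\langle a,\theta^*\rangle|\le1$ almost surely.
3. Sub-Gaussian noise: $\mathbb E[e^{s\eta_i}\mid a_i]\le e^{s^2/2}$ for all $s$.

The first assumption holds for every log-concave density, such as the uniform distribution on a convex body or a Gaussian restricted to one. It also holds for the uniform distribution on the sphere when $d\ge4$.

Let $S^*$ be the best $T$ arms and $S^\pi$ those selected by a policy $\pi$. Its regret is
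$$\mathrm{Reg}(\pi)=\mathbb E\Big[\sum_{a\in S^*}\langle a,\theta^*\rangle-\sum_{a\in S^\pi}\langle a,\theta^*\rangle\Big],$$
where the expectation includes the draw of $A$. Choose $\tau$ so that $H=\{a:\langle a,\theta^*\rangle\ge\tau\}$ has mass $p$, and put $h(a)=\langle a,\theta^*\rangle-\tau$. The *spread* is
$$w=\mathbb E_\nu[h\mid H].$$
Note that $|h|\le2$ and $0<w\le2$. The population version of Korkut and Li's first shrinkage factor $\gamma_1$ is $\tau/(\tau+w)$.

Some geometric assumption is necessary for bounded regret. Let $\nu$ be uniform on $(1/2,0),(0,1),(0,-1)$, with $K=2T$, $\theta^*=(1,\pm T^{-1/2})$ and Gaussian noise. The optimal rewards are well spread. However, about $T/3$ selections must go to the last two types, and the usual two-armed argument gives regret $\Omega(\sqrt T)$.

**Notation:**

- $L=\log(8/p)$ and $\ell=\log L>1$. Also $x^\pm=\max\{\pm x,0\}$.
- A vector $u$ is identified with the function $u(a)=\langle a,u\rangle$.
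- For a halfspace $B$, $\|g\|_B^2=\mathbb E_\nu[g^2\mid B]$. For a finite set $S$, $\|g\|_S^2$ is the average of $g^2$ over $S$. We abbreviate $\|g\|=\|g\|_H$.
- $c,C$ are positive universal constants that may change between occurrences. Subscripts $M,R,\alpha$ mark dependence on those quantities. We write $\asymp$ for equality up to universal factors.

**Log-Concavity:** We use four published facts.

- Marginals of log-concave functions are log-concave (Prékopa 1973). So an affine function of $a$, conditioned on a halfspace, is log-concave or constant.
- A planar log-concave density with identity covariance is at most $C$ (Lovász and Vempala 2007).
- For a log-concave density on $\mathbb R$, its value $I(q)$ at the upper $q$-quantile is concave in $q\in(0,1)$ (Bobkov 1996).
- A log-concave or constant $Y$ satisfies $(\mathbb EY^2)^{1/2}\,\mathbb P(|Y|\le x)\le Cx$ (Carbery and Wright 2001).

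Thus, for affine $g$ and a halfspace $B$,
$$\|g\|_B\;\nu(B\cap\{|g|\le x\})\le Cx\,\nu(B).\tag{1}$$
Combining (1) with Markov's inequality gives $\|g\|_B\le C\,\mathbb E_\nu[|g|\mid B]$. In particular $\|h\|\le Cw$. In the same way, for halfspaces $B,B'$,
$$\nu(B\cap B')\ge\alpha\max\{\nu(B),\nu(B')\}\ \Longrightarrow\ \|g\|_B\le C_\alpha\|g\|_{B'}.\tag{2}$$

**Lemma 1.** *Let $Y$ have a log-concave density and upper quantiles $y_q$. Let $0<s\le1/2$ and $W=\mathbb E[Y-y_s\mid Y\ge y_s]$. Then, for $q\in(0,1)$ and $x\ge0$,*
$$\frac{W}{2\max\{q,s\}}\le-\frac{dy_q}{dq}=\frac1{I(q)}\le\frac{4W}{(1-q)\min\{q,s\}},\tag{3}$$
$$\mathbb P(Y\ge y_s-x)\le se^{2x/W}.\tag{4}$$

*Proof.* Put $v=s/I(s)$. Since $I$ is concave and nonnegative,
$$(1-q)\min\{q,s\}\le vI(q)\le2\max\{q,s\}.$$
Hence $W=s^{-1}\int_0^s q\,dq/I(q)$ lies in $[v/4,v]$, which gives (3). Integrating the lower bound in (3) over $q\ge s$ gives (4). ∎

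From now on, $y_q$ denotes the upper $q$-quantile of $h$, so $y_p=0$. Lemma 1 has three consequences that we use repeatedly.

- The function $y_q$ is $(32w/p)$-Lipschitz on $[p/2,3p/2]$.
- Given $h\ge y_q$, for any $q\ge p$, the density of $h$ is at most $2/w$. Its standard deviation is therefore at least $cw$.
- Taking $x=2$ in (4) gives $1\le pe^{4/w}$, and so
$$L\le C/w.\tag{5}$$

## Lower Regret Bound

We first show that regret $d/w$ is unavoidable, even for a policy that knows $\nu$ and nearly knows the user.

**Proposition 1.** *Let $d\ge3$, let $\nu$ satisfy Assumption 1 and have bounded support, and let the noise be standard Gaussian. Fix a rational $p\le1/2$, a vector $\theta_0\ne0$ with spread $w$, and a neighborhood $U$ of $\theta_0$. For all sufficiently large $T$ with $K=T/p$, every policy has*
$$\sup_{\theta^*\in U}\mathrm{Reg}(\pi)\ge c\,\frac dw,$$
*where $c$ is universal.*

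The spread thus plays the role of the gap $\Delta$ in the classical rate $(\log T)/\Delta$. If $|\theta_0(a)|<1$ on the support of $\nu$, then Assumption 2 holds throughout a small $U$.

*Proof.* Define $h$ and $y_q$ using $\theta_0$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ and are uniform over policies. Put
$$H'=\{h\ge y_{3p/2}\},\qquad \Sigma=\mathbb E_\nu[aa^\top\mid H'],\qquad D^2=\sup_{a\in\operatorname{supp}\nu}a^\top\Sigma^{-1}a.$$
Draw $\theta^*=\theta_0+Z$ with $Z\sim\mathcal N(0,(T\Sigma)^{-1})$, and let $\mathcal B$ be the resulting Bayes regret. Parameters outside $U$ contribute $o(1)$. So it suffices to show $\mathcal B\ge cd/w$, and we may assume $\mathcal B\le d/w$.

*Step 1: the policy has limited information.* Let $\zeta=y_{5p/4}-y_{3p/2}>0$. With probability $1-O(1/T)$, all of the following hold:

- $\sum_{a\in A\cap H'}aa^\top\preceq2T\Sigma$;
- at least $T$ arms have $h\ge y_{5p/4}$;
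- $|Z(a)|\le\zeta/4$ on the support of $\nu$.

On this event, each selection outside $H'$ costs at least $\zeta/2$. By Markov's inequality, there are at most $T/D^2$ such selections with probability $1-O(1/T)$. In that case the Gram matrix of the selected arms is at most $3T\Sigma$.

Stop the policy just before it would violate this Gram bound. Let $\tilde S$ be its selection if it is never stopped, and the best $T$ arms for $\theta_0$ otherwise. The latter set has regret at most $2TD\|Z\|_{H'}$, whose fourth moment is $O(T^2)$. By Hölder's inequality, $\tilde S$ has expected regret at most $\mathcal B+O(T^{-1/4})$.

*Step 2: splitting the Gaussian.* Condition on $A$. Let $\mathrm{Top}(\theta)$ be the sum of the $T$ largest values $\theta(a)$, which is convex in $\theta$. Given the stopped history, $Z\sim\mathcal N(\hat Z,\Omega)$ with $\Omega\succeq(4T\Sigma)^{-1}$. Given that history, draw $Z'\sim\mathcal N(\hat Z,\Omega-(4T\Sigma)^{-1})$.

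Adding an independent $\mathcal N(0,(4T\Sigma)^{-1})$ vector to $Z'$ reproduces the law of $Z$. Dividing characteristic functions shows that $Z'$ has the law of $\frac{\sqrt3}2Z$. By Jensen's inequality, the expected reward of $\tilde S$ is at most $\mathbb E\,\mathrm{Top}(\theta_0+\hat Z)\le\mathbb E\,\mathrm{Top}(\theta_0+Z')$. Convexity then gives
$$\mathcal B+o(1)\ge\big(1-\tfrac{\sqrt3}2\big)\,\mathbb E[\mathrm{Top}(\theta_0+Z)-\mathrm{Top}(\theta_0)].\tag{6}$$

*Step 3: counting close calls.* Rank the arms by $h$. Let $k=\lfloor\alpha\sqrt{dT}/w\rfloor$ for a small constant $\alpha$. For $i\le k$, let $x_i$ and $x_i'$ be the arms of ranks $T+1-i$ and $T+i$. Start from the best set for $\theta_0$, and replace $x_i$ by $x_i'$ whenever $Z(x_i'-x_i)>0$. Since $Z$ is symmetric, the expectation in (6) is at least
$$\sum_{i\le k}\Big(\tfrac12\mathbb E|Z(x_i'-x_i)|-\mathbb E[h(x_i)-h(x_i')]\Big).$$
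Uniform spacings have mean $1/(K+1)$. The Lipschitz bound on $y_q$ therefore makes each subtracted term at most $64\alpha\sqrt{d/T}+O(1/T)$.

Fix $z\in\mathbb R^d$, and let $z^\perp$ be its residual after regression on $1$ and $h$ under $\nu(\cdot\mid H')$. Suppose $z^\perp\neq0$. Under this law, $(h,z^\perp)$ is log-concave and uncorrelated, so its density is at most $C/(w\|z^\perp\|_{H'})$. By (3), the density of $h$ is at least $c/w$ on $[y_{5p/4},y_{p/2}]$. Given a value of $h(a)$ in this interval, $z(a)$ therefore has density at most $C/\|z^\perp\|_{H'}$.

With probability $1-o(1)$, every $h(x_i)$ lies in that interval. Given all the values of $h$, the arms are independent. Hence $\mathbb E|z(x_i'-x_i)|\ge c\|z^\perp\|_{H'}$.

Finally, $\sqrt TZ$ is a standard Gaussian for the norm $\|\cdot\|_{H'}$. The linear functions orthogonal to $1$ and $h$ have dimension at least $d-2$, so $\mathbb E\|Z^\perp\|_{H'}\ge c\sqrt{d/T}$. For small $\alpha$, the sum above is at least $ck\sqrt{d/T}-o(1)$, which is of order $d/w$. ∎

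## Our Algorithm: Search, Test, Fill

The policy, STF, runs in epochs of doubling length. In each epoch it fits least squares and proposes a *box* of arms that appear to lie well inside the optimal set. It selects the box if a test passes, and explores otherwise. At the end it fills the remaining selections greedily, subject to the same test.

**Search:** The exploration routine receives a pool of $N\ge3n$ arms and runs for $n$ rounds, selecting two arms per round. Let $A_t$ be the part of the pool that remains at round $t$. Given a vector $v$ and a temperature $\beta>0$, define for $a\in A_t$
$$z_a=\frac{v(a)-\lambda}\beta,\qquad x_a=\min\{1,e^{z_a}\},\qquad e(\beta)=1+\frac1n\sum_{a\in A_t}x_a\log\frac1{x_a},$$
where $\lambda$ is chosen so that $\sum_ax_a=n$. Then $1\le e(\beta)\le1+\log(N/n)$.

> **Algorithm 1: Search**
>
> Set $v=0$ and $\beta_0=4d$. For $t=1,\dots,n$:
>
> 1. Find $\beta_t>\beta_{t-1}$ with $d\le\beta_t(\beta_t-\beta_{t-1})e(\beta_t)\le2d$. At this temperature, put $e_t=e(\beta_t)$ and $Q_t(a)=x_a/n$.
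> 2. Find a distribution $\mu$ on $A_t$, with support spanning $A_t$, such that $a^\top(\mathbb E_{a'\sim\mu}\, a'a'^\top)^\dagger a\le2d$ for all $a\in A_t$.
> 3. Put $\tilde Q=(1-2d/\beta_t)Q_t+(2d/\beta_t)\mu$ and $V=\mathbb E_{\tilde Q}\,aa^\top$.
> 4. Select $\tilde a\sim\tilde Q$, observe its reward $r$, and add $\hat\theta=rV^\dagger\tilde a$ to $v$.
> 5. Select a second arm from $Q_t$, conditioned to differ from $\tilde a$.
>
> Return the $n$ second arms. Their rewards are not used inside Search.

Here $\dagger$ denotes the pseudoinverse. Step 2 is an approximate G-optimal design, computable in polynomial time (Lattimore and Szepesvári 2020, Chapter 21). The normalizer $\lambda$ is found by sorting. Differentiation gives $0\le\beta e'(\beta)\le n^{-1}\sum_a x_a\log^2x_a\le N$, so bisection carries out Step 1.

**Blocks and the Test:** Let $C_0,R,\Lambda$ be universal constants, fixed in the analysis. Put $k=\lceil12/p\rceil$ and $n_j=2^j\lceil C_0dL\rceil$. If $n_1>T/400$, the policy selects arbitrarily. Otherwise, let $J$ be the largest index with $n_J\le T/400$.

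Assign to each epoch $j=0,\dots,J$ a *box block* and a *search block* of $kn_j$ arms each. The blocks are disjoint and are chosen by index. They use at most $K/8$ arms, and the other arms form the *reserve*.

Each epoch $j<J$ produces a sample $S_j$ of $n_j$ selected arms, and a least-squares fit $u_j$ to their rewards. For $j\ge1$, the *box* of epoch $j$ consists of the $n_j$ arms in its box block with the largest values of $u=u_{j-1}$. Let $b$ be the $n_j$-th largest of these values, and let $b+\hat w$ be the $\lceil n_j/10\rceil$-th largest. The test passes if

- **(T1)** $\hat w\ge\Lambda\sqrt{d/n_j}$, and
- **(T2)** at least $3/4$ of $S_{j-1}$ satisfies $u(a)\ge b-R\hat w$.

The first condition says that the apparent spread exceeds the noise level. The second says that the fit was made on arms comparable to those it recommends. Neither uses a confidence level tied to $T$.

> **Algorithm 2: STF**
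>
> 1. Run Search for $n_0$ rounds on search block $0$, obtaining $S_0$.
> 2. For $j=1,\dots,J-1$: if the test passes, select the box and call it $S_j$. Otherwise, obtain $S_j$ by running Search for $n_j$ rounds on search block $j$.
> 3. If the test of epoch $J$ passes, select the remaining arms of $A$ in decreasing order of $u_{J-1}$. Otherwise, run Search on the reserve with $n=\lceil T/2\rceil$. In either case, stop after $T$ selections in total.

The policy uses polynomially many real operations in $K$ and $d$.

## Our Guarantee

**Theorem 1.** *Under Assumptions 1–3, for all $K\ge2T$,*
$$\mathrm{Reg}(\mathrm{STF})\le C\,\frac dw\Big(\log\log\frac{8K}T\Big)^2.$$
*In particular, by (5), $\mathrm{Reg}(\mathrm{STF})\le C(d/w)\log^2(4/w)$.*

The proof uses four lemmas. The first two are geometric, the third analyzes Search, and the fourth analyzes the test.

**From Local to Global Accuracy:** A fit that is accurate on a small halfspace can have large errors elsewhere. The next lemma shows that these errors rarely affect a decision.

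**Lemma 2.** *Let $g$ and $\delta$ be affine. Put $B=\{g\ge0\}$, and suppose $s=\nu(B)\in(0,1/2]$. Let $W=\mathbb E_\nu[g\mid B]$. If $\|\delta\|_B\le\varepsilon$ and $0<\varepsilon\le W/3200$, then for all $t\ge0$,*
$$\nu\big(|\delta|-|g|/2\ge t\big)\le Cs\,\frac\varepsilon W\,e^{-t/(100\varepsilon)}.$$

*Proof.* Put $X=g/W$ and $Y=\delta/\varepsilon$. Let $s\rho(x)$ be the density of $X$, and let $s\psi(x,y)$ be the density at $x$ of the measure $\nu(X\in\cdot\,,\,Y\ge y)$. Then $\psi\le\rho$, and $\psi$ is jointly log-concave by Prékopa's theorem. If $Y$ is an affine function of $X$, this last property is immediate.

By Lemma 1, $\rho\le2$ on $[0,\infty)$ and $\rho\le2e^2$ on $[-1,\infty)$. Also $\rho\ge1/32$ on the interval $\mathcal I$ where $\nu(X\ge x)\in[s/4,3s/4]$. The first bound shows that $\mathcal I$ lies in $[1/8,\infty)$ and has length at least $1/4$. For $y>0$, Chebyshev's inequality gives
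$$\int_0^\infty\psi(x,y)\,dx\le y^{-2},\qquad\int_0^\infty\big(\rho(x)-\psi(x,-y)\big)\,dx\le y^{-2}.$$
Since $30^{-2}<1/(12\cdot64)$, each outer third of $\mathcal I$ contains a point where $\psi(\cdot,-30)\ge1/64$. By log-concavity, this inequality holds on the whole middle third.

Now take $(x,y)$ with $y\ge\max\{200,1600|x|\}$, and set $\alpha=100/y$. Consider the points $\alpha(x,y)+(1-\alpha)(x',-30)$, as $x'$ ranges over the middle third. They form a horizontal segment of length at least $1/24$, at height at least $70$, with nonnegative first coordinates. On this segment $\psi\ge\psi(x,y)^\alpha/64$. Thus $\psi(x,y)^\alpha\le1536/4900<1/e$, which means $\psi(x,y)\le e^{-y/100}$.

If instead $1600|x|\le y<200$, then $\psi(x,y)\le2e^2$. So $\psi(x,y)\le Ce^{-y/100}$ whenever $y\ge1600|x|$. It follows that
$$\nu(\delta-|g|/2\ge t)=s\int_{\mathbb R}\psi\Big(x,\frac t\varepsilon+\frac{W|x|}{2\varepsilon}\Big)dx\le Cs\frac\varepsilon We^{-t/(100\varepsilon)}.$$
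The same bound holds for $-\delta$. ∎

Write $\Delta_\delta(a)=(|\delta(a)|-|h(a)|/2)^+$. The final fit depends on the arms it ranks, so we also need a uniform bound.

**Lemma 3.** *There is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma\le Cd$ such that every $\delta\in\mathbb R^d$ with $\|\delta\|\le w/6400$ satisfies*
$$\sum_{a\in A}\Delta_\delta(a)\le CT\|\delta\|^2/w+\Gamma.$$

*Proof.* Fix $\varepsilon=2^{-i}w/3200$ with $i\ge0$. For $\|\delta\|=\varepsilon$, Lemma 2 gives
$$\mathbb E_\nu\exp\big(\Delta_\delta/(200\varepsilon)\big)\le1+C'p\varepsilon/w.$$
The sphere of radius $\varepsilon$ has an $\varepsilon/2$-net of at most $5^d$ points. Its convex hull contains the ball of radius $\varepsilon/2$. Since $\sum_a\Delta_\delta(a)$ is convex in $\delta$, the variable
$$\Gamma_i=\sup_{\|\delta\|\le\varepsilon/2}\sum_{a\in A}\Delta_\delta(a)-200C'T\varepsilon^2/w$$
satisfies $\mathbb E\exp(\Gamma_i/(200\varepsilon))\le5^d$. Hence $\mathbb E\Gamma_i^+\le Cd\varepsilon$. Take $\Gamma=\sum_i\Gamma_i^+$, and for each $\delta\neq0$ use the scale with $\varepsilon/4<\|\delta\|\le\varepsilon/2$. ∎

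**The Cost of Search:** Define
$$F(n)=nw+\min\{d\ell/w,\ \sqrt{dn\ell L}\}.$$
Every call to Search in Algorithm 2 meets the conditions of the next lemma.

**Lemma 4.** *Run Search on $N$ i.i.d. arms, with $n\ge dL$, $N\ge3n$ and $1\le Np/n\le13$. The expected sum of $|h|$ over all selected arms is at most $CF(n)$.*

*Proof.* The sum of $h^+$ over the whole pool has mean $Npw\le13nw$. It remains to bound the sum of $h^-$.

Form $3n$ disjoint groups of $k'=\lfloor N/(3n)\rfloor\ge1/(6p)$ arms, and let $G$ contain the best arm of each group. By (3), $y_q^-\le(4w/p)\log\frac1{1-q}$. When $q$ is the minimum of $k'$ uniform variables, $\log\frac1{1-q}$ has mean $1/k'$. Hence $\mathbb E\sum_Gh^-\le Cnw$.

Let $G_t=G\cap A_t$, so that $n\le|G_t|\le3n$. Put $\phi(z)=e^z$ for $z\le0$, and $\phi(z)=1+z$ for $z>0$. Define the potential
$$\Psi=\inf_\lambda\ \beta\Big(\frac{|G_t|}n\sum_{a\in A_t}\phi(z_a)-\sum_{a\in G_t}z_a\Big).$$
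Since $\phi'(z_a)=x_a$, the minimizer is the normalizer used by Search. Since $\phi(z)\ge z^+$, we have $\Psi\ge0$. Initially $\Psi\le CndL$. Each round changes $\Psi$ in three ways.

*Raising the temperature.* The expression defining $\Psi$ is jointly convex in $(\lambda,\beta)$. So $\Psi$ is convex in $\beta$, with derivative $|G_t|e(\beta)$. It increases by at most $|G_t|(\beta_t-\beta_{t-1})e_t\le2|G_t|d/\beta_t$.

*Updating $v$.* Keep $\lambda$ fixed. We have $\phi(z+s)\le\phi(z)+\phi'(z)(e^s-1)$ for all real $z,s$. So the increase is at most
$$|G_t|\,\beta_t\,\mathbb E_{a\sim Q_t}\big[e^{\hat\theta(a)/\beta_t}-1\big]-\sum_{a\in G_t}\hat\theta(a).$$
The choice of design ensures that $s_a=a^\top V^\dagger\tilde a/\beta_t$ has $|s_a|\le1$. Therefore $\mathbb E[e^{s_ar}\mid\tilde a]\le1+s_a\theta^*(\tilde a)+Cs_a^2$. Moreover, $\hat\theta(a)$ is unbiased for $\theta^*(a)$, and $\mathbb E_{a\sim Q_t}\mathbb E s_a^2\le2d/\beta_t^2$ because $\tilde Q\ge Q_t/2$. The conditional expected increase is thus at most
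$$|G_t|\big(\mathbb E_{Q_t}h+Cd/\beta_t\big)-\sum_{G_t}h.$$

*Deleting the selected arms.* For each $\lambda$, this removes nonnegative terms and can only lower the coefficient $|G_t|/n$. So $\Psi$ does not increase.

Since $Q_t\le1/n$, we have $|G_t|\,\mathbb E_{Q_t}h\le3\sum_{\rm pool}h^+-n\,\mathbb E_{Q_t}h^-$. Put $X=\mathbb E\sum_t\mathbb E_{Q_t}h^-$ and $Y=\mathbb E\sum_td/\beta_t$. Summing over rounds and dividing by $n$ gives
$$X\le C(dL+nw+Y).\tag{7}$$

Next, $\beta_t^2-\beta_{t-1}^2\ge d/e_t$. In the $i$-th round with $e_t\in[2^m,2^{m+1})$, we therefore have $d/\beta_t\le\sqrt{2^{m+1}d/i}$. There are at most $C\ell$ such classes of rounds. By Cauchy–Schwarz, $\sum_td/\beta_t\le C\sqrt{d\ell\sum_te_t}$.

Jensen's inequality gives
$$e_t\le1+\frac4w\,\mathbb E_{Q_t}h^-+\log\Big(\frac1n\sum_{\rm pool}e^{-4h^-/w}\Big),$$
and (4) gives $\mathbb E_\nu e^{-4h^-/w}\le2p$. Also $e_t\le CL$. Hence
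$$Y\le C\sqrt{d\ell\min\{nL,\ n+X/w\}}.\tag{8}$$
Combining (7) and (8), and using $dL\le\min\{Cd/w,\sqrt{dnL}\}$, yields $X+Y\le CF(n)$. Finally, the two arms of round $t$ have expected total $h^-$ at most $3\,\mathbb E_{Q_t}h^-+4d/\beta_t$. ∎

**What the Test Certifies:** Call a set $A'$ of $N\ge d$ i.i.d. arms *$r$-typical* if every intersection $E$ of at most three halfspaces satisfies
$$N\nu(E)/2-r\le|A'\cap E|\le2N\nu(E)+r.$$
By the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1) and Sauer's lemma, this fails with probability at most $(CN/d)^{6d}e^{-r/4}$.

Choose $C_0$ so large that each block of epoch $j$ is $(n_j/100)$-typical except with probability $e^{-n_j/800}$. Let $\mathcal T_j$ be the event that this holds for all four blocks of epochs $j-1$ and $j$.

Let $m_j$ be the smallest $x$ such that at least $7/8$ of $S_j$ has $|h|\le x$. Let $\xi_j=\|u_j-\theta^*\|_{S_j}$. Then
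$$m_j\le\frac8{n_j}\sum_{S_j}|h|,\qquad\mathbb E[\xi_j^4\mid A,S_j]\le C(d/n_j)^2.\tag{9}$$
For the second bound, note that $S_j$ is chosen without using its own noise. So $n_j\xi_j^2$ is a sum of at most $d$ squares of conditionally $1$-sub-Gaussian variables, and Minkowski's inequality applies.

Call $u$ *accurate* if $\|u-\theta^*\|\le c_0w$, where $c_0\le1/6400$ is a sufficiently small universal constant. For $u\ne0$, let $B_u$ be the upper level set of $u$ with mass $3p/2$.

**Lemma 5.** *Suppose $\mathcal T_j$ holds. Write $u,S,m,\xi$ for the quantities with index $j-1$.*

- *(a) If $u$ is accurate, then $\tau+w/8\le b\le\tau+Cw$ and $\hat w\ge cw$. Moreover, at least $7/8$ of the box has $|h|\le C_1w$, with $C_1$ universal.*
- *(b) If $m\le Mw$, with $M\ge1$, then $\|u-\theta^*\|\le C_M\xi$. If also $\xi\le c_Mw$, then $u$ is accurate, and (T2) holds provided $R\ge C_M$.*
- *(c) If the test passes, then $\|h\|_{B_u}\le C_Rm$. If also $\xi\le c_R\hat w$, then $u$ is accurate.*

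*Proof.* We begin with two observations. Accuracy and (T1) each imply $u\neq0$. For $u\ne0$, put $B=\{u\ge b\}$. Typicality gives
$$\nu(B)\in[p/30,\,p/4],\qquad \nu(u\ge b+\hat w)/\nu(B)\in[1/50,\,1/2].$$
By (3) and (1), it follows that
$$\hat w\asymp\mathbb E_\nu[u-b\mid B]\asymp\|u-b\|_B.\tag{10}$$
Next, suppose that half of $S$ lies in $B^+\cap\{|g|\le x\}$, where $B^+$ is a halfspace and $g$ is affine. By typicality this set has mass at least $cp$. So (1) gives
$$\|g\|_{B^+}\le Cx\,\nu(B^+)/p.\tag{11}$$

(a) For small $c_0$, Lemma 2 shows that $|u-\theta^*|<|h|/2$ outside a set of mass $p/60$. By (3), $\nu(h\ge w/4)\ge p/2$. Hence $\nu(u\ge\tau+w/8)>p/4$, and so $b\ge\tau+w/8$. It also follows that $\nu(B\setminus H)\le p/60\le\nu(B)/2$. By (2), the norms $\|\cdot\|_B$ and $\|\cdot\|$ are equivalent on affine functions.

Thus $b-\tau\le\|u-\tau\|_B\le Cw$. Since $h$ has standard deviation at least $cw$ on $H$, (10) gives
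$$\hat w\ge c\big(\|\theta^*-b\|-c_0w\big)\ge cw.$$
Also $\|h\|_B\le Cw$. By Markov's inequality and typicality, at most $Cn_j(w/x)^2+n_j/50$ arms of the box have $|h|>x$. This is at most $n_j/8$ when $x=C_1w$ with $C_1$ large.

(b) The halfspace $B^+=\{h\ge-Mw\}$ contains $H$, and has mass at most $pe^{2M}$ by (4). At least half of $S$ lies in $B^+$ and has $|u-\theta^*|\le2\xi$. So (11) gives $\|u-\theta^*\|\le C_M\xi$.

For small $c_M$, this makes $u$ accurate. At least $1-\frac18-\frac19>\frac34$ of $S$ has $u\ge\tau-Mw-3\xi$. By (a), this threshold is at least $b-R\hat w$ when $R\ge C_M$.

(c) The halfspace $B^+=\{u\ge b-R\hat w\}$ has mass at most $C_Rp$, by (4) and (10). By (T2), half of $S$ lies in $B^+\cap\{|h|\le m\}$. Likewise, half lies in $B^+\cap\{|u-\theta^*|\le2\xi\}$. The halfspaces $B,B_u,B^+$ are nested and have comparable masses. So (11) and (2) give
$$\|h\|_{B_u}\le C_Rm,\qquad\|u-\theta^*\|_B\le C_R\xi.$$

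Now let $\xi\le c_R\hat w$, with $c_R$ small. Apply Lemma 2 with $g=u-b$ and $\delta=\theta^*-u$. It shows that $\{\theta^*\ge b\}$ differs from $B$ by a set of mass at most $\nu(B)/2$. So its mass lies in $[p/60,3p/8]$. Consequently $0\le b-\tau\le Cw$ and $\nu(B\cap H)\ge\nu(B)/2$.

By (2), $\|u-\theta^*\|\le C_R\xi$. By (10) and (2),
$$\hat w\le C\|u-b\|\le Cw+C_R\xi\le Cw+\hat w/2.$$
Thus $\xi\le Cc_Rw$, and $u$ is accurate if $c_R$ is small enough. ∎

**Proof of Theorem 1.** If $n_1>T/400$, the regret is at most $2T\le CdL\le Cd/w$. So assume $J\ge1$.

Call epoch $j\ge1$ *good* if $\mathcal T_j$ holds, the test passes, and $u_{j-1}$ is accurate. Call it *false* if the first two conditions hold and the third fails. Epoch $0$ is not good.

By Lemma 4 and (9), we can fix $M\ge C_1$ so that any Search epoch with $n_j\ge d\ell/w^2$ has $m_j\le Mw$ with conditional probability at least $15/16$. This uses the independence of the search block from the decision to search. Next fix $R$ as in Lemma 5(b). We choose $\Lambda$ large in terms of $R$ in Steps 1 and 2.

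Finally, put $n_*=C_*d\ell/w^2$. Here $C_*\ge1$ is large enough that $n_*\ge n_0$, and that the bound $\hat w\ge cw$ implies (T1) whenever $n_j\ge n_*$. Let $\kappa_j=\min\{1,(n_*/n_j)^2\}$. Then
$$\sum_jn_j\kappa_j\le Cn_*,\qquad\sum_jF(n_j)\kappa_j\le Cd\ell^2/w.\tag{12}$$
To see the second bound, consider the minimum in the definition of $F$. Its contributions sum geometrically for $n_j\le d\ell/(Lw^2)$ and for $n_j\ge n_*$. There are at most $C\ell$ epochs in between, each contributing at most $d\ell/w$.

*Step 1: most epochs are good.* Let $\mathcal E_j$ be the event that all of the following hold:

- $u_{j-1}\ne0$ and $\|h\|_{B_{u_{j-1}}}\le C_Rm_{j-1}$;
- $\xi_{j-1}>c_R\Lambda\sqrt{d/n_j}$;
- $m_{j-1}>Mw$ or $\xi_{j-1}>c_Mw$.

This event is determined before epoch $j$. By Lemma 5, it occurs whenever epoch $j$ is false. By (9), its second condition has probability at most $C_R\Lambda^{-4}$ given $A$ and $S_{j-1}$. Also, $\mathbb P(\xi_{j-1}>c_Mw)$ and $\mathbb P(\mathcal T_j^c)$ are at most $C\kappa_j$.

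Put $\alpha_j=\mathbb P(m_j>Mw)$. For $n_j>n_*$, parts (a) and (b) of Lemma 5 give
$$\mathbb P(j\text{ not good})\le\alpha_{j-1}+C\kappa_j.$$
A good epoch $j<J$ has $m_j\le Mw$. Every other epoch is a Search epoch, is false, or violates $\mathcal T_j$. So for $n_j>n_*$ and large $\Lambda$,
$$\alpha_j\le\big(\tfrac1{16}+C_R\Lambda^{-4}\big)\alpha_{j-1}+C\kappa_j\le\tfrac18\alpha_{j-1}+C\kappa_j.$$
Since $\kappa_{j-1}\le4\kappa_j$, and $\kappa_j=1$ for $n_j\le n_*$, induction gives $\alpha_j\le C\kappa_j$. Put $\varepsilon_j=\min\{\|u_{j-1}-\theta^*\|,w\}$. Using Lemma 5(b) and (9), we conclude that
$$\mathbb P(j\text{ not good})\le C\kappa_j,\qquad\mathbb E\varepsilon_j^4\le Cw^4\kappa_j.\tag{13}$$

*Step 2: the cost of epochs that are not good.* For $j<J$, let $\Phi_j$ be the expected sum of $|h|$ over the selections of epoch $j$, counted only when that epoch is not good. Search contributes at most $C\kappa_jF(n_j)$. Boxes selected on $\mathcal T_j^c$ contribute at most $Ce^{-cn_j}$.

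A false box lies in $B_{u_{j-1}}$, and its block is independent of $(u_{j-1},\mathcal E_j)$. So false boxes contribute at most
$$\begin{aligned}
Cn_j\,\mathbb E\big[\|h\|_{B_{u_{j-1}}};\mathcal E_j\big]
&\le C_R\Lambda^{-4}n_j\,\mathbb E[m_{j-1};\,m_{j-1}>Mw]+Cn_jw\kappa_j\\
&\le\tfrac12\Phi_{j-1}+Cn_jw\kappa_j.
\end{aligned}\tag{14}$$
The last line holds for large $\Lambda$ by (9), because $m_{j-1}>Mw$ implies that epoch $j-1$ was not good. Summing over $j$ and using (12) gives $\sum_j\Phi_j\le Cd\ell^2/w$.

*Step 3: good epochs are almost free.* Define
$$\chi(a)=(w+h^-(a))\,\mathbf 1\{h(a)<w/16\}.$$
In a good epoch, every selected arm has $u_{j-1}(a)\ge\tau+w/8$. If such an arm has $h(a)<w/16$, then $\Delta_\delta(a)\ge w/32+h^-(a)/2$, where $\delta=u_{j-1}-\theta^*$. Hence $\chi\le C\Delta_\delta^3/w^2$ on the box.

For accurate $u_{j-1}$, Lemma 2 gives $\mathbb E_\nu\Delta_\delta^3\le Cp\varepsilon_j^4/w$. Sum over the whole box block, which is independent of $\delta$, and apply (13). The good event in epoch $j$ then contributes at most $Cn_jw\kappa_j$ to the expected sum of $\chi$.

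Let $P$ be the set of arms selected before the final step, so $|P|\le T/200$. In epochs that are not good, use $\chi\le w+|h|$. Together with Step 2, (12) and (13), this gives
$$\mathbb E\sum_{P}h^-\le\mathbb E\sum_{P}\chi\le Cd\ell^2/w.\tag{15}$$

For a set $S$ of $T$ arms, define
$$\mathrm{Loss}(S)=\sum_{S}h^-+\sum_{A\setminus S}h^+.$$
Its regret equals $\mathrm{Loss}(S)-\mathrm{Loss}(S^*)$. This is at most $\mathrm{Loss}(S)$, and also at most $2T$. We may therefore ignore events of probability at most $C/T$.

*Step 4: the final step when epoch $J$ is not good.* Since $T<800n_J$, we have $T\kappa_J\le T\sqrt{\kappa_J}\le Cn_*$.

The sum $\sum_Ah^+$ has mean $Tw$ and variance at most $CTw^2$. So $\mathbb E(\sum_Ah^+-2Tw)^+\le Cw$. On the event that epoch $J$ is not good, this sum therefore contributes at most $CTw\kappa_J+Cw\le Cd\ell/w$.

In view of (15), it remains to bound the sum of $h^-$ over the final selections. If Search is run, Lemma 4 gives a contribution of at most $C\kappa_JF(T)\le Cd\ell/w$. The event $\mathcal T_J^c$ can be ignored.

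Suppose then that epoch $J$ is false, and put $u=u_{J-1}$. The reserve is independent of $u$, and the expected number of its arms in $B_u$ is at least $21T/16$. So, except with probability $e^{-cT}$, all final selections lie in $B_u$.

With probability at least $1-1/K$, the whole set $A$ is $r$-typical for $r=Cd\log(K/d)$. Integrating the typicality bound for $B_u\cap\{h<-x\}$ over $x\in[0,2]$ gives
$$\sum_{A\cap B_u}h^-\le3T\|h\|_{B_u}+2r.$$
By (14), which also holds for $j=J$, the first term contributes at most $Cd\ell^2/w$. By (13) and (5), the second contributes at most
$$Cd\log(K/d)\,\kappa_J\le Cd\big(L+\log(n_*/d)\big)\le Cd/w.$$

*Step 5: the final step when epoch $J$ is good.* Put $\delta=u_{J-1}-\theta^*$. The final set $S$ maximizes $\sum_S(h+\delta)$ among sets of size $T$ that contain $P$. Compare it with any other such set $S'$. Subtract $\sum_{A\cap H}(h+\delta)$ from both sums, and use $|\delta|\le|h|/2+\Delta_\delta$. This gives
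$$-\tfrac12\mathrm{Loss}(S)+\sum_A\Delta_\delta\ \ge\ -\tfrac32\mathrm{Loss}(S')-\sum_A\Delta_\delta,$$
that is,
$$\mathrm{Loss}(S)\le3\,\mathrm{Loss}(S')+4\sum_A\Delta_\delta.\tag{16}$$
By Lemma 3 and (13), the last term contributes at most $CTw\sqrt{\kappa_J}+Cd\le Cd\ell/w$.

Construct $S'$ from $S^*$ by inserting $P\setminus S^*$ and deleting equally many of the worst arms of $S^*\setminus P$. The deleted arms are among the worst $|P|$ arms of $S^*$. By (3) and Chernoff's bound, except with probability $Ce^{-cT}$, the $\lceil T/2\rceil$-th largest value of $h$ is at most $Cw$ and the $T$-th largest is below $w/16$. Then every deleted arm has $h\le Cw$, and every inserted arm has $h<w/16$. Hence
$$\mathrm{Loss}(S')\le\mathrm{Loss}(S^*)+C\sum_P\chi.\tag{17}$$

Finally, the $T$-th largest value of $h$ equals $y_q$ for a random $q\sim\mathrm{Beta}(T,K-T+1)$, and
$$\mathrm{Loss}(S^*)\le\big||A\cap H|-T\big|\cdot|y_q|.$$
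The first factor has second moment at most $T$. The Lipschitz bound on $y_q$, together with $|h|\le2$, gives $|y_q|\le C|q/p-1|$. So $\mathbb Ey_q^2\le C/T$, and Cauchy–Schwarz gives $\mathbb E\,\mathrm{Loss}(S^*)\le C$. Combining (15), (16) and (17) completes the proof. ∎

## Conclusion

For log-concave arms and long horizons, the optimal regret of the disposable linear bandit is the dimension divided by the spread of the optimal rewards, up to a factor $(\log\log(8K/T))^2$. An efficient policy meets the upper bound at every horizon, without knowing the arm distribution or the spread. We do not know whether the doubly logarithmic factor is necessary. Our lower bound is asymptotic in $T$, and the constants in the policy are large and have not been optimized.
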